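# Locally Oriented Bandwidth Matrices for Kernel Estimation of Log-concave Densities in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multivariate kernel density estimator can be made more flexible by orienting its kernels and by letting them vary between observations. We determine how far these freedoms reduce the sample size needed in high dimensions. The targets are log-concave densities on $\mathbb R^d$, the kernel is a spherically symmetric density placed at the observations with equal weights, and the expected total variation error must not exceed a fixed $\varepsilon<1/2$. If the bandwidth matrices share a system of axes, the worst-case sample size is $d^{\,d+o(d)}$, even when they are chosen with knowledge of the target. This lower bound covers a single full matrix from any selector, Abramson-type estimators, and local diagonal matrices after any linear transformation. If each observation has its own full matrix, the worst-case sample size falls to $d^{\,d/2+o(d)}$, and the exponent $1/2$ cannot be improved. It is attained with the normal kernel by a matrix field built from a moment map, and also by a data-driven, though computationally impractical, rule. In both classes the easiest log-concave targets need $d^{\,d/4+o(d)}$ observations.

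*Key words:* adaptive kernel estimator, curse of dimensionality, full bandwidth matrix, moment map, Stein kernel, total variation

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The sample-point kernel estimator is

$$\hat f(x)=n^{-1}\sum_{i=1}^n K_{\mathbf H_i}(x-X_i),\qquad K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x).\tag{1}$$

Here $K$ is a spherically symmetric density and the bandwidth matrices $\mathbf H_i$ are positive definite. Taking all $\mathbf H_i$ equal gives the ordinary kernel estimator.

The matrices can be given two kinds of freedom. The first is orientation. Wand & Jones (1993) showed that a full matrix can be far better than a diagonal one. Duong & Hazelton (2005) developed cross-validation selectors for full matrices, later refined by Chacón & Duong (2011). The second is local variation. Breiman *et al.* (1977) and Abramson (1982) varied the size of the kernel, and Terrell & Scott (1992), Sain (2002) and Klebanov (2018) also considered varying its shape.

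In the simulations of Duong & Hazelton (2005), the advantage of orientation grew with the dimension, and their paper closes by singling out adaptive estimators as a promising but difficult direction. This raises the question of what orientation and local variation are worth when $d$ is large. Expansions for fixed $d$ do not answer it, because their remainders depend on $d$. Studies of the effect of dimension, such as Scott & Wand (1991), McDonald (2017) and Biroli & Mézard (2024), concern a global bandwidth. We know of no earlier determination of how the sample size required by (1) grows with $d$.

We answer the question for log-concave targets, with no smoothness assumption. In the worst case, neither freedom alone improves the leading exponent obtained with one scalar bandwidth on sphered data. Together they take the square root of the required sample size, up to factors $d^{o(d)}$. The main step is to construct, for every log-concave density, a field of normal kernels that have large volume and yet nearly preserve the density.

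Section 2 defines the error criterion and the classes of matrices, and section 3 describes the construction. Section 4 states the upper and lower bounds and compares them. Section 5 discusses their scope. Proofs are in the appendix.

## 2. Classes of bandwidth matrices

We measure error by the total variation distance

$$D(\hat f,f)=\frac12\int|\hat f-f|=1-\int\min(\hat f,f),$$

which is affine invariant and has the same meaning in every dimension. Write $\mathcal F_d$ for the log-concave densities on $\mathbb R^d$ and $\phi$ for the standard normal density. A density is isotropic if it has mean zero and covariance $\mathbf I$.

A *rule* chooses $\mathbf H_1,\dots,\mathbf H_n$ as measurable, possibly randomized, functions of the whole sample. Unless it is called data-driven, it may also depend on $f$. A rule has *common axes* if it always produces matrices of the form

$$\mathbf H_i=\mathbf B\boldsymbol\Lambda_i\mathbf B^{\mathrm T},\qquad i=1,\dots,n,\tag{2}$$

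with $\mathbf B$ non-singular and each $\boldsymbol\Lambda_i$ diagonal. The matrix $\mathbf B$ need not be orthogonal, and may depend on the data and on $f$. This class contains:

- a single full matrix, however selected;
- a full matrix with local scaling, $\mathbf H_i=h_i^2\mathbf H$;
- local diagonal matrices applied after sphering or any other linear transformation.

Let $N_{\rm full}(f,\varepsilon)$ be the least $n$ at which some kernel and some rule achieve $\mathbb E D(\hat f,f)\le\varepsilon$. Define $N_{\rm axes}(f,\varepsilon)$ in the same way using rules with common axes. Clearly $N_{\rm full}\le N_{\rm axes}$.

Throughout, $0<\varepsilon<1/2$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, while $c_\varepsilon>0$ and $d_\varepsilon$ depend only on $\varepsilon$.

## 3. Bandwidth matrices from the moment map

Let $g$ be a density with mean zero, and take $\mathbf H_i=h^2\tau(X_i)$ for a matrix field $\tau$. The formal leading term of the bias is $\frac12h^2\sum_{j,k}\partial_j\partial_k(\tau_{jk}g)$. The field is called a *Stein kernel* of $g$ if

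$$\sum_k\partial_k(\tau_{jk}g)=-x_jg,\qquad j=1,\dots,d.\tag{3}$$

The leading term is then $-\frac12h^2\operatorname{div}(xg)$, which is the effect of a small dilation. For log-concave $g$ such a dilation costs $O(dh^2)$ in total variation, however steep the density is. This suggests that $h$ can be of order $d^{-1/2}$, whereas the facets of a polytope can force a global bandwidth down to about $d^{-1}$.

This calculation is only motivation. We need a particular Stein kernel whose exact bias can be controlled and whose determinant is large. Suppose that

**(S)** $g=e^{-V}$ has mean zero, $V$ is infinitely differentiable, and $\alpha\mathbf I\le\nabla^2V\le\beta\mathbf I$ for some $0<\alpha\le\beta<\infty$.

There is a convex function $\psi$ such that $e^{-\psi}$ is a density and $\nabla\psi(W)$ has density $g$ when $W$ has density $e^{-\psi}$. This is the moment map of Cordero-Erausquin & Klartag (2015). Let $u$ be the Legendre transform of $\psi$, and put

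$$\tau(x)=\{\nabla^2u(x)\}^{-1}.\tag{4}$$

Fathi (2019) showed that (4) is a Stein kernel. For a normal density it is the covariance matrix. The same construction for the uniform density on $[-1,1]^d$ gives $\operatorname{diag}\{(1-x_j^2)/2\}$, so that a kernel is flattened only against the facets close to it.

Let $X$ have density $g$, and let $\bar g$ be the mean of the estimator with $K=\phi$ and $\mathbf H_i=h^2\tau(X_i)$. Lemmas 5 and 6 show that, under (S) and for every $h>0$,

$$D(\bar g,g)\le h\left\{d\log\left(\beta\,\mathbb E|X|^2/d\right)\right\}^{1/2}+dh^2,\tag{5}$$

$$\mathbb P\left\{|\tau(X)|^{1/2}<\varepsilon(8\pi e)^{-d/2}/\sup g\right\}\le\varepsilon.\tag{6}$$

Neither bound involves $\alpha$, and $\beta$ enters only through its logarithm. We can therefore treat an arbitrary log-concave target by using the field of a slightly smoothed version of it.

Related forms of local smoothing include the beta kernels of Chen (1999), the diffusion estimator of Botev *et al.* (2010) and, in sampling, the Hessian-based steps of Kannan & Narayanan (2012).

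## 4. Asymptotic analyses

### 4.1. Sample sizes for locally oriented matrices

**Theorem 1**

*Assume that:*

(A1) *$f\in\mathcal F_d$.*

(A2) *$K=\phi$.*

*Then there is a smooth field $\mathbf H(\cdot)$ of positive definite matrices, depending only on $f$ and $\varepsilon$, such that the estimator with $\mathbf H_i=\mathbf H(X_i)$ satisfies $\mathbb ED(\hat f,f)\le\varepsilon$ whenever*

$$n\ge n_0(d,\varepsilon)=\varepsilon^{-5}\left\{\frac{Cd\log(d/\varepsilon)}{\varepsilon^2}\right\}^{d/2}.$$

The theorem extends to multimodal targets. Suppose that $f$ is a mixture of $k$ log-concave densities. Draw a component label for each observation from its conditional distribution, and use the field of that component. Components with fewer than $n_0$ observations have total empirical weight at most $kn_0/n$, and the expected total variation error of the empirical weights is at most $(k/n)^{1/2}$. The risk is thus at most $\varepsilon+kn_0/n+(k/n)^{1/2}$. Hence $d^{\,d/2+o(d)}$ observations still suffice when $k=d^{o(d)}$.

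For a log-concave target, knowledge of $f$ is unnecessary.

**Theorem 2**

*Assume* (A2). *If*

$$n\ge(d/\varepsilon)^C\left\{\frac{Cd\log(d/\varepsilon)}{\varepsilon^2}\right\}^{d/2},$$

*then there is a data-driven rule for which $\sup_{f\in\mathcal F_d}\mathbb ED(\hat f,f)\le\varepsilon$.*

The rule applies theorem 1 to a pilot estimate computed from a small part of the sample. It shows what is statistically attainable, and is not proposed as a practical algorithm.

### 4.2. Sample sizes for matrices with common axes

**Theorem 3**

(i) *Assume* (A1) *and* (A2), *and let $\boldsymbol\Sigma$ be the covariance matrix of $f$. The single matrix $\mathbf H=(c\varepsilon/d)^2\boldsymbol\Sigma$ gives $\mathbb ED(\hat f,f)\le\varepsilon$ for all $n\ge\varepsilon^{-4}(Cd/\varepsilon)^d$. If $f$ is normal, then $\mathbf H=c\varepsilon d^{-1/2}\boldsymbol\Sigma$ does so for all $n\ge\varepsilon^{-4}(Cd/\varepsilon^2)^{d/4}$.*

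(ii) *For $d\ge d_\varepsilon$ there is a centrally symmetric convex polytope with $2d^5$ facets whose uniform density $f$ satisfies*

$$N_{\rm axes}(f,\varepsilon)\ge\left\{\frac{c_\varepsilon d}{(\log d)^{1/2}}\right\}^{d}.$$

Part (ii) applies in particular to unbiased, biased and smoothed cross-validation and to plug-in selectors, with any pilot and with either diagonal or full matrices.

### 4.3. Limits of local orientation

**Theorem 4**

*Let $d\ge d_\varepsilon$.*

(i) *If $f$ is uniform on a Euclidean ball, then $N_{\rm full}(f,\varepsilon)\ge(c_\varepsilon d)^{d/2}$.*

(ii) *For every $f\in\mathcal F_d$, $N_{\rm full}(f,\varepsilon)\ge(c_\varepsilon d)^{d/4}$.*

*Both bounds remain true if each $K_{\mathbf H_i}$ in* (1) *is replaced by an arbitrary even density, chosen with knowledge of the sample and of $f$.*

Part (ii) uses the slicing and thin-shell theorems of Klartag & Lehec (2025a,b). Theorems 1–3 and part (i) do not depend on them.

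### 4.4. Comparison of the classes

Theorems 1, 3 and 4 determine the leading exponents.

**Corollary 1**

*For fixed $\varepsilon\in(0,1/2)$, as $d\to\infty$,*

$$\sup_{f\in\mathcal F_d}N_{\rm axes}(f,\varepsilon)=d^{\,d+o(d)},\qquad \sup_{f\in\mathcal F_d}N_{\rm full}(f,\varepsilon)=d^{\,d/2+o(d)}.$$

*The infimum over $\mathcal F_d$ of either quantity is $d^{\,d/4+o(d)}$.*

Table 1 gives the consequences for the usual parametrizations. Each of its first four classes contains the matrices of theorem 3(i) and is contained in (2).

**Table 1.** *Exponent $a$ in the required sample size $d^{\,ad+o(d)}$, for log-concave targets and the best rule in each class*

| Bandwidth matrices | Easiest target | Hardest target |
|---|---|---|
| One scalar multiple of $\boldsymbol\Sigma$ | 1/4 | 1 |
| One full matrix | 1/4 | 1 |
| One full matrix with local scaling | 1/4 | 1 |
| Local diagonal matrices in any common axes | 1/4 | 1 |
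| Local full matrices | 1/4 | **1/2** |

The separation also occurs at a single target, since theorem 1 applies to the polytope of theorem 3(ii).

## 5. Conclusions

Over log-concave targets, it is the local choice of orientation that changes the worst-case exponent of the sample size. A global full matrix can be very useful for a particular density, but no method of selecting it lowers that exponent below 1. Local full matrices lower it to exactly $1/2$.

The lower bounds concern non-negative symmetric kernels, centred at the observations with equal weights, and errors below $1/2$. They do not cover balloon estimators, signed kernels, or estimators that use log-concavity directly (see Kur *et al.*, 2019). The upper and lower bounds differ by powers of $\log d$ in the base, and we do not claim that the dependence on $\varepsilon$ is optimal. A natural next problem is to find a computable approximation to the field (4) that retains the exponent $1/2$.

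## Appendix: proofs of theorems

### Preliminary lemmas

Call a log-concave density $g=e^{-V}$ *regular* if $V$ is finite and smooth with bounded Hessian. The convolution of any log-concave density with $\phi_{\sigma^2\mathbf I}$ is regular, with $0\le\nabla^2V\le\sigma^{-2}\mathbf I$. If $X$ has a regular density, then

$$\mathbb E\nabla V(X)=0,\qquad \mathbb E\{X\cdot\nabla V(X)\}=d,\qquad \mathbb EV(X)\le\min V+d.\tag{7}$$

The first two relations are integrations by parts. The third follows from $V(x)-V(x_0)\le(x-x_0)\cdot\nabla V(x)$, where $x_0$ is a minimizer.

The first lemma collects estimates of a familiar kind in convex geometry.

**Lemma 1**

*Let $X$ have density $g\in\mathcal F_d$.*

(i) *$\mathbb P\{g(X)<\varepsilon^24^{-d}\sup g\}\le\varepsilon$.*

(ii) *If $g$ is isotropic, then $\sup g\ge(2\pi e)^{-d/2}$ and $D(g*\phi_{\sigma^2\mathbf I},g)\le28d\sigma$.*

(iii) *If $g$ is regular with mean zero and $\lambda\ge1$, then the density of $\lambda X$ is within total variation distance $2d\log\lambda$ of $g$.*

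*Proof.* (i) Integrate $\{g(x_0)g(x)\}^{1/2}\le g\{(x+x_0)/2\}$ over $x$ and take the supremum over $x_0$. This gives $\mathbb E\{\sup g/g(X)\}^{1/2}\le2^d$, and Markov's inequality applies.

(ii) The entropy of $g$ is at least $-\log\sup g$ and at most $\frac d2\log(2\pi e)$, which proves the first claim. For the second we may assume that $g$ is regular. Indeed, if $\zeta$ is an independent standard normal vector, the densities of $(X+\rho\zeta)/(1+\rho^2)^{1/2}$ are regular and isotropic and tend to $g$ in $L^1$ as $\rho\to0$.

By (7), the convex set $\Omega=\{V\le\min V+10d\}$ has probability at least $9/10$. An isotropic log-concave density on the line is bounded by 1 and gives mass at least $1/e$ to $[0,\infty)$ (Lovász & Vempala, 2007, section 5). Hence $\mathbb P(\theta\cdot X\ge1/5)\ge1/e-1/5>1/10$ for every unit vector $\theta$. By separation, $\Omega$ contains every $z$ with $|z|\le1/5$. For such $z$,

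$$z\cdot\nabla V(x)\le V(z)-V(x)+x\cdot\nabla V(x)\le10d+x\cdot\nabla V(x).$$

Maximizing over $z$ and taking expectations gives $\int|\nabla g|\le55d$. Finally,

$$D(g*\phi_{\sigma^2\mathbf I},g)\le\frac\sigma2\,\mathbb E\int|\zeta\cdot\nabla g|\le28d\sigma.$$

(iii) The derivative in $s$ of the density of $e^sX$ has $L^1$ norm $\mathbb E|d-X\cdot\nabla V(X)|$. By convexity, Jensen's inequality and (7),

$$x\cdot\nabla V(x)\ge V(x)-V(0)\ge\min V-\mathbb EV(X)\ge-d.$$

Thus $d-X\cdot\nabla V(X)$ has mean zero and is at most $2d$, so its mean absolute value is at most $4d$. Integrate over $0\le s\le\log\lambda$. ∎

The next lemma controls sampling error by the truncation argument known as soft covering (see Cuff, 2013).

**Lemma 2**

*Let $X$ have density $g\in\mathcal F_d$. Let $\hat g$ be the estimator* (1) *from a sample of size $n$ from $g$, with $K=\phi$ and $\mathbf H_i=\mathbf H(X_i)$ for a fixed field $\mathbf H(\cdot)$. Put $\bar g=\mathbb E\hat g$, and suppose that*

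$$D(\bar g,g)\le\delta,\qquad \mathbb P\{|\mathbf H(X)|^{1/2}<\kappa/\sup g\}\le\varepsilon.$$

*Then $\mathbb ED(\hat g,g)\le2\delta+3\varepsilon$ for all $n\ge4^d\varepsilon^{-4}\kappa^{-1}$.*

*Proof.* Put $p(x,y)=\phi_{\mathbf H(x)}(y-x)$ and $t=4^d\varepsilon^{-2}\kappa^{-1}$. Let $Y$ have conditional density $p(X,\cdot)$, so that its marginal density is $\bar g$. By lemma 1(i), $g(Y)\ge\varepsilon^24^{-d}\sup g$ except with probability at most $\varepsilon+\delta$. Since $p(X,Y)\le|\mathbf H(X)|^{-1/2}$,

$$\mathbb P\{p(X,Y)>tg(Y)\}\le\delta+2\varepsilon.$$

Split $p$ according to whether $p(x,y)>tg(y)$. The part where this holds contributes at most $\delta+2\varepsilon$ to $\mathbb ED(\hat g,\bar g)$. The sample average of the other part has variance at most $tg(y)\bar g(y)/n$ at $y$. By the Cauchy–Schwarz inequality it contributes at most $(t/n)^{1/2}\le\varepsilon$. Adding the bias $\delta$ completes the proof. ∎

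### Proof of theorem 1

In lemmas 3–6, $g$ satisfies (S) and $X$ has density $g$. Existence of the moment map and upper bounds on its Hessian are known (Cordero-Erausquin & Klartag, 2015; Klartag, 2014; Fathi, 2019). We give a proof because we need bounds on both sides.

**Lemma 3**

*There is a smooth function $\psi$ with $\beta^{-1}\mathbf I\le\nabla^2\psi\le\alpha^{-1}\mathbf I$ such that $e^{-\psi}$ is a density which $\nabla\psi$ pushes forward to $g$.*

*Proof.* We use two facts from optimal transport. First, between two densities with finite second moments there is an almost everywhere unique transport map that is the gradient of a convex function. Its inverse is the corresponding map in the opposite direction (Brenier, 1991). Second, suppose that $U_1$ and $U_2$ have locally Lipschitz gradients, with $\nabla^2U_1\le a_1\mathbf I$ and $\nabla^2U_2\ge a_2\mathbf I$ almost everywhere, where $a_1,a_2>0$. Then the map from $e^{-U_1}$ to $e^{-U_2}$ is $(a_1/a_2)^{1/2}$-Lipschitz (Caffarelli, 2000; Colombo *et al.*, 2017).

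Let $\mathcal K$ consist of the functions $\psi\in C^1(\mathbb R^d)$ for which $\psi(0)=0$, $\nabla\psi(0)=0$, and both $\psi-|y|^2/(2\beta)$ and $|y|^2/(2\alpha)-\psi$ are convex. This set is convex, and it is compact for locally uniform convergence of functions and gradients.

For $\psi\in\mathcal K$, let $W_\psi$ have density proportional to $e^{-\psi}$, and let $\nabla\omega$ be the Brenier map from this density to $g$. The map is $\alpha^{-1}$-Lipschitz and its inverse is $\beta$-Lipschitz. So $\omega$ has a unique minimizer $a$, and $\Gamma\psi=\omega(\cdot+a)-\omega(a)$ belongs to $\mathcal K$. By construction, $\nabla(\Gamma\psi)(W_\psi-a)$ has density $g$.

To see that $\Gamma$ is continuous, let $\psi_k\to\psi$. The densities of $W_{\psi_k}$ converge in $L^1$. The corresponding shifts $a_k$ are bounded, because $|\nabla(\Gamma\psi_k)(y)|\ge|y|/\beta$ and the $W_{\psi_k}$ are tight. For any subsequential limit $(\tilde\psi,\tilde a)$ of $(\Gamma\psi_k,a_k)$, the vector $\nabla\tilde\psi(W_\psi-\tilde a)$ has density $g$. Uniqueness of the Brenier map gives $\tilde\psi=\Gamma\psi$.

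The Schauder–Tychonoff theorem now supplies a fixed point $\psi$, with shift $a$. We have $\mathbb E\nabla\psi(W_\psi-a)=\mathbb EX=0$, and also $\mathbb E\nabla\psi(W_\psi)=0$. Since $a\cdot\{\nabla\psi(y)-\nabla\psi(y-a)\}\ge|a|^2/\beta$ for all $y$, it follows that $a=0$.

Add a constant to $\psi$ so that $e^{-\psi}$ is a density. As $\nabla\psi$ is bi-Lipschitz, a change of variables shows that

$$|\nabla^2\psi|=\exp\{V(\nabla\psi)-\psi\}$$

almost everywhere and in the Alexandrov sense. The right side is positive and locally Lipschitz, and $\psi$ is strictly convex. Hence $\psi$ has locally Hölder continuous second derivatives (Caffarelli, 1990). Repeated use of the Schauder estimates shows that it is smooth. ∎

Let $u$ be the Legendre transform of $\psi$, and put $\mathbf M=\nabla^2u$ and $\tau=\mathbf M^{-1}$. Then $\alpha\mathbf I\le\mathbf M\le\beta\mathbf I$ and

$$\log|\mathbf M|=\psi(\nabla u)-V=x\cdot\nabla u-u-V.\tag{8}$$

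Subscripts on $u$ and $V$ denote partial derivatives. Differentiating (8) gives

$$\sum_{j,k}\tau_{jk}u_{ijk}=\sum_jx_ju_{ij}-V_i.\tag{9}$$

Together with $\partial_k\tau=-\tau(\partial_k\mathbf M)\tau$, this yields (3). Since $\tau$ is bounded, integration by parts then gives $\mathbb E\operatorname{tr}\tau(X)=\mathbb E|X|^2$. Also by (3), the operator

$$\mathcal L\Phi=\operatorname{tr}(\tau\nabla^2\Phi)-x\cdot\nabla\Phi$$

has the divergence form $g^{-1}\operatorname{div}(g\tau\nabla\Phi)$. Differentiating (9) once more gives

$$\mathcal Lu_{il}=u_{il}-V_{il}+\sum_{j,k,a,b}\tau_{ja}\tau_{kb}\,u_{ijk}u_{lab}.\tag{10}$$

This calculus follows Klartag (2014) and Kolesnikov (2014).

At a given point, choose orthonormal coordinates in which $\mathbf M=\operatorname{diag}(\mu_1,\dots,\mu_d)$, and set

$$T_{ijk}=\frac{u_{ijk}}{(\mu_i\mu_j\mu_k)^{1/2}},\qquad \|T\|^2=\sum_{i,j,k}T_{ijk}^2.$$

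The norm does not depend on the choice of such coordinates. Although it has $d^3$ terms, its mean square is nearly linear in $d$.

**Lemma 4**

$$\mathbb E\|T(X)\|^2\le d\log\left(\beta\,\mathbb E|X|^2/d\right).$$

*Proof.* Put $F(\mu)=-\frac12\log^2(\beta/\mu)$ and $\Phi=\operatorname{tr}F(\mathbf M)$. Write $\gamma_i=\log(\beta/\mu_i)\ge0$, so that $F'(\mu_i)=\gamma_i/\mu_i$. The formula for the second derivative of a trace function (Bhatia, 1997, section V.3) gives

$$\mathcal L\Phi=\sum_iF'(\mu_i)\,\mathcal Lu_{ii}+\sum_{i,j,k}\frac{F'(\mu_i)-F'(\mu_j)}{\mu_i-\mu_j}\,\frac{u_{ijk}^2}{\mu_k},$$

where quotients are defined by continuity when $\mu_i=\mu_j$. Substitute (10) and use the symmetry of $T$ in $i$ and $j$ to obtain

$$\mathcal L\Phi=\sum_i\gamma_i-\sum_i\frac{\gamma_i}{\mu_i}V_{ii}+\sum_{i,j,k}\left(\frac{\gamma_i+\gamma_j}2+\frac{\mu_j\gamma_i-\mu_i\gamma_j}{\mu_i-\mu_j}\right)T_{ijk}^2.$$

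The coefficient in parentheses equals

$$-\frac{\mu_i+\mu_j}{2}\cdot\frac{\log\mu_i-\log\mu_j}{\mu_i-\mu_j}.$$

It is at most $-1$, since the arithmetic mean dominates the logarithmic mean. Moreover $V_{ii}\ge0$. Therefore

$$\|T\|^2\le\log|\beta\tau|-\mathcal L\Phi.\tag{11}$$

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near the origin. Put $\chi_R(x)=\chi(x/R)$ and $I_R=\int\chi_R^2\|T\|^2g$, which is finite. We have

$$\nabla\Phi^{\mathrm T}\tau\nabla\Phi=\sum_k\Big(\sum_i\gamma_iT_{iik}\Big)^2\le d\log^2(\beta/\alpha)\,\|T\|^2.$$

Multiply (11) by $\chi_R^2g$ and integrate by parts. Since $\log|\beta\tau|\ge0$, this gives

$$I_R\le\mathbb E\log|\beta\tau(X)|+2\int\chi_R\nabla\chi_R^{\mathrm T}\tau\nabla\Phi\,g\le\mathbb E\log|\beta\tau(X)|+C'R^{-1}I_R^{1/2},$$

where $C'$ does not depend on $R$. Letting $R\to\infty$, Fatou's lemma gives $\mathbb E\|T\|^2\le\mathbb E\log|\beta\tau|$. By the arithmetic–geometric mean inequality and Jensen's inequality, the right side is at most $d\log(\beta\,\mathbb E\operatorname{tr}\tau/d)$. ∎

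**Lemma 5**

*Inequality* (5) *holds.*

*Proof.* We adapt the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) to a pair that is only approximately rotation invariant. Given $X$, let $Z$ be normal with mean zero and covariance $\tau(X)$. Then $X+hZ$ has density $\bar g$. The joint density $m$ of $(X,Z)$ satisfies

$$\log m(x,z)=-V(x)+\tfrac12\log|\mathbf M(x)|-\tfrac12z^{\mathrm T}\mathbf M(x)z-\tfrac d2\log(2\pi).$$

The rotations $R_t(x,z)=(x\cos t+z\sin t,\ z\cos t-x\sin t)$ have generator $\mathcal G=z\cdot\nabla_x-x\cdot\nabla_z$. Direct differentiation, followed by (9), gives

$$\begin{aligned}\mathcal G\log m&=-z\cdot\nabla V+\tfrac12\sum_{i,j,k}\tau_{jk}u_{ijk}z_i-\tfrac12\sum_{i,j,k}u_{ijk}z_iz_jz_k+x^{\mathrm T}\mathbf Mz\\&=-\tfrac12\Big(\sum_{i,j,k}T_{ijk}w_iw_jw_k-3\sum_{i,j}T_{ijj}w_i\Big),\end{aligned}$$

where $w=\mathbf M^{1/2}z$. Given $X$, the vector $w$ is standard normal, and the last bracket is a third-order Hermite polynomial with second moment $6\|T\|^2$. Hence $\int|\mathcal Gm|\le(\frac32\mathbb E\|T\|^2)^{1/2}$.

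Since each $R_s$ preserves Lebesgue measure,

$$\int|m\circ R_{-t}-m|\le|t|\int|\mathcal Gm|.$$

Taking first marginals, the density of $X\cos t+Z\sin t$ is within total variation distance $|t|(\mathbb E\|T\|^2)^{1/2}$ of $g$. Now take $t=\arctan h\le h$, so that

$$X+hZ=(1+h^2)^{1/2}(X\cos t+Z\sin t).$$

By lemma 1(iii), the dilation adds at most $d\log(1+h^2)\le dh^2$. Lemma 4 completes the proof. ∎

**Lemma 6**

*Inequality* (6) *holds.*

*Proof.* The vector $W=\nabla u(X)$ has density $e^{-\psi}$. Let $b=\mathbb EW$. The functional Santaló inequality states that $\int e^{-\omega^*}\le(2\pi)^d$ whenever $e^{-\omega}$ is a log-concave density with mean zero and $\omega^*$ is the Legendre transform of $\omega$ (Artstein-Avidan *et al.*, 2004). Applied to $\omega=\psi(\cdot+b)$, it gives $\int e^{-u(x)+b\cdot x}\,dx\le(2\pi)^d$.

Since relative entropy is non-negative and $\mathbb EX=0$, it follows that $\mathbb EV(X)\le\mathbb Eu(X)+d\log(2\pi)$. Also $\mathbb Eu(X)+\mathbb E\psi(W)=\mathbb E\{W\cdot\nabla\psi(W)\}=d$. Thus

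$$\mathbb EV(X)+\mathbb E\psi(W)\le d\log(2\pi e),$$

which is a form of the inequality of Artstein-Avidan *et al.* (2012). In particular, $\sup g\cdot\sup e^{-\psi}\ge(2\pi e)^{-d}$. By (8), and lemma 1(i) applied to $W$, with probability at least $1-\varepsilon$,

$$|\tau(X)|=\frac{e^{-\psi(W)}}{g(X)}\ge\frac{\varepsilon^24^{-d}\sup e^{-\psi}}{\sup g}\ge\frac{\varepsilon^2(8\pi e)^{-d}}{(\sup g)^2}.\qquad∎$$

We can now prove theorem 1. By affine invariance, assume that $f$ is isotropic. Let $\sigma=\varepsilon/(28d)$, so that $f*\phi_{\sigma^2\mathbf I}$ is within distance $\varepsilon$ of $f$ by lemma 1(ii). Multiply this density by $e^{-\alpha|x|^2/2}$, normalize it, and translate it to have mean zero. Call the result $g$. For small enough $\alpha>0$, it satisfies (S) with $\beta=2\sigma^{-2}$, and

$$D(f,g)\le2\varepsilon,\qquad \int|x|^2g\le2d.$$

Let $\tau$ be the field (4) of $g$, and set

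$$\mathbf H(x)=h^2\tau(x),\qquad h^2=\frac{\varepsilon^2}{d\log(2\beta)}.$$

By (5) and (6), lemma 2 applies with $\delta=2\varepsilon$ and $\kappa=\varepsilon\{h^2/(8\pi e)\}^{d/2}$. Thus $\mathbb ED(\hat g,g)\le7\varepsilon$ whenever $n\ge\varepsilon^{-5}(128\pi e/h^2)^{d/2}$.

Couple a sample from $f$ with one from $g$ so that each pair differs with probability $D(f,g)$. The distance between the two estimates built with the field $\mathbf H(\cdot)$ is at most the fraction of pairs that differ. Hence

$$\mathbb ED(\hat f,f)\le\mathbb ED(\hat g,g)+2D(f,g)\le11\varepsilon.\tag{12}$$

Since $\log(2\beta)\le C\log(d/\varepsilon)$, replacing $\varepsilon$ by $\varepsilon/11$ proves the theorem. ∎

### Proof of theorem 2

Put $k=\lceil n_0(d,\varepsilon)\rceil$. By theorem 1, every $f\in\mathcal F_d$ is within distance $\varepsilon$ of a mixture of $k$ normal densities, namely some realization of $\hat f$.

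We use the following result of Ashtiani *et al.* (2020). There is an estimator $f_1$, based on

$$n_1\le Ckd^2\varepsilon^{-2}\log^C(kd/\varepsilon)$$

observations from an arbitrary density $f$, such that $D(f_1,f)\le C\Delta+\varepsilon$ with probability at least $1-\varepsilon$. Here $\Delta$ is the distance from $f$ to the mixtures of $k$ normal densities.

Compute $f_1$ from the first $n_1$ observations. Fix a sequence that is dense in $\mathcal F_d$ for total variation. Let $f_2$ be its first member whose distance from $f_1$ is within $\varepsilon$ of the infimum over the sequence. Then $D(f_2,f)\le2D(f_1,f)+\varepsilon$, so $\mathbb ED(f_2,f)\le C\varepsilon$ uniformly over $\mathcal F_d$. The rule takes $\mathbf H_i=\mathbf H(X_i)$, using the field that theorem 1 provides for $f_2$.

Condition on the first $n_1$ observations. Couple the data with a sample of size $n$ from $f_2$, independently for $i\le n_1$ and as in (12) for $i>n_1$. For $n\ge\max(k,n_1/\varepsilon)$ this gives

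$$\mathbb ED(\hat f,f)\le\varepsilon+2\,\mathbb ED(f_2,f)+n_1/n\le C\varepsilon.$$

Finally, $\log k\le Cd\log(d/\varepsilon)$, so $\max(k,n_1/\varepsilon)\le(d/\varepsilon)^Cn_0(d,\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### Proof of theorems 3 and 4

For theorem 3(i), assume that $f$ is isotropic and take $\mathbf H=\sigma^2\mathbf I$. By lemma 1(ii), lemma 2 applies with $\kappa=\{\sigma^2/(2\pi e)\}^{d/2}$. The choice $\sigma=\varepsilon/(28d)$ allows $\delta=\varepsilon$. If $f$ is normal, Pinsker's inequality bounds the bias by $(d\sigma^4/8)^{1/2}$, so $\sigma^2=\varepsilon d^{-1/2}$ also allows $\delta=\varepsilon$. In both cases the risk is at most $5\varepsilon$ for $n\ge\varepsilon^{-4}(32\pi e/\sigma^2)^{d/2}$. Replacing $\varepsilon$ by $\varepsilon/5$ proves part (i).

All the lower bounds use one reflection argument, related to the regions of Macbeath (1952). It holds for each fixed sample, and therefore for every rule. We write $f(S)=\int_Sf$.

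**Lemma 7**

*Fix the sample and the kernels, and let $Z_i$ have the even density attached to $X_i$. For Borel sets $S,E_1,\dots,E_n$, let $q_i$ be the probability that both $X_i+Z_i$ and $X_i-Z_i$ lie in $S\setminus E_i$. Then*

$$D(\hat f,f)\ge\frac12-f(S^c)-\sum_{i=1}^nf(E_i)-\frac1{2n}\sum_{i=1}^nq_i.$$

*Proof.* The events $\{X_i+Z_i\in S\setminus E_i\}$ and $\{X_i-Z_i\in S\setminus E_i\}$ have equal probability, and their intersection has probability $q_i$. So each has probability at most $(1+q_i)/2$. For $A=S\setminus\bigcup_iE_i$, it follows that $\hat f(A)\le\frac12+\frac1{2n}\sum_iq_i$. Now use $D(\hat f,f)\ge f(A)-\hat f(A)$. ∎

Below, $L\ge1$ is a constant to be chosen in terms of $\varepsilon$. We use the fact that a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$.

*Proof of theorem 4(i).* Let $f$ be uniform on the unit ball $S$, let $d\ge L$, and let $E_i$ be the closed ball of radius $(L/d)^{1/2}$ about $X_i$. If both $X_i\pm Z_i$ lie in $S$, then $|Z_i|^2\le1-|X_i|^2$. Thus $q_i=0$ unless $|X_i|^2<1-L/d$, an event of probability at most $e^{-L/2}$. Lemma 7 gives

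$$\mathbb ED(\hat f,f)\ge\tfrac12-e^{-L/2}-n(L/d)^{d/2}.$$

Choose $L$ with $e^{-L/2}\le\frac12(\frac12-\varepsilon)$. A risk of at most $\varepsilon$ then requires $n\ge(c_\varepsilon d)^{d/2}$. ∎

*Proof of theorem 4(ii).* By affine invariance, assume that $f$ is isotropic. For isotropic log-concave densities, the slicing and thin-shell theorems state that $\sup f\le C^d$ and $\operatorname{Var}|X_1|^2\le Cd$ (Klartag & Lehec, 2025a,b).

Take $S=\{x:|x|^2\le d+Ld^{1/2}\}$, and let $E_i$ be the closed ball about $X_i$ with squared radius $2Ld^{1/2}$. Then $q_i=0$ unless $|X_i|^2<d-Ld^{1/2}$. Lemma 7 and Chebyshev's inequality give

$$\mathbb ED(\hat f,f)\ge\tfrac12-CL^{-2}-n(CLd^{-1/2})^{d/2}.$$

Choosing $L$ large in terms of $\varepsilon$ proves the claim. Both parts of theorem 4 used only the evenness of the kernels. ∎

For theorem 3(ii) we need a polytope with large surface area, in which no system of axes is adapted to more than half of the facets.

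**Lemma 8**

*Let $d$ be sufficiently large and $m=d^5$. There are unit vectors $a_1,\dots,a_m$ and a polytope $P=\{x:|a_j\cdot x|\le r_j,\ j\le m\}$ of volume one with the following properties.*

(i) *$P$ has $2m$ facets of equal area, and its surface area $\mathcal A$ is at least $d/\{4(\log d)^{1/2}\}$.*

(ii) *For each non-singular $\mathbf B$ there is a set $J\subset\{1,\dots,m\}$ with at least $m/2$ elements such that*

$$a_j^{\mathrm T}\mathbf Ha_j\ge e^{-16}|\mathbf H|^{1/d}$$

*for all $j\in J$ and all $\mathbf H=\mathbf B\boldsymbol\Lambda\mathbf B^{\mathrm T}$ with $\boldsymbol\Lambda$ positive and diagonal.*

*Proof.* If $\Theta$ is uniform on the unit sphere and $d\ge3$, its first coordinate has density at most $\{d/(2\pi)\}^{1/2}$. Hence

$$\mathbb P(|\Theta_1|\le\theta d^{-1/2})\le\theta,\qquad\theta>0.\tag{13}$$

Draw the $a_j$ independently from this distribution. Slabs have Vapnik–Chervonenkis dimension at most $Cd$, so the expected uniform deviation of their empirical probabilities is at most $C(d/m)^{1/2}$ (Devroye & Lugosi, 2001, chapters 3 and 4). We may therefore fix pairwise non-parallel $a_j$, spanning $\mathbb R^d$, such that for all unit vectors $b$ and all $\theta>0$,

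$$m^{-1}\#\{j:|a_j\cdot b|\le\theta d^{-1/2}\}\le\theta+Cd^{-2}.\tag{14}$$

(i) By Minkowski's existence and uniqueness theorem, there is a centrally symmetric polytope with outer normals $\pm a_j$ and equal facet areas (Schneider, 2014, chapter 8). Centre it and scale it to volume one.

Let $P_0=\{x:|a_j\cdot x|\le1,\ j\le m\}$. Its support function equals 1 at each $\pm a_j$, so Minkowski's first inequality (Schneider, 2014, section 7.2) gives $\mathcal A\ge d\operatorname{vol}(P_0)^{1/d}$. Put $\sigma^{-2}=2\log(4m)$. A normal vector with mean zero and covariance $\sigma^2\mathbf I$ lies in $P_0$ with probability at least $1/2$, and its density is at most $(2\pi\sigma^2)^{-d/2}$. Thus $\operatorname{vol}(P_0)^{1/d}\ge\sigma\ge1/\{4(\log d)^{1/2}\}$.

(ii) By rescaling $\boldsymbol\Lambda$, assume that the columns $b_1,\dots,b_d$ of $\mathbf B$ are unit vectors. Then $|\mathbf H|\le|\boldsymbol\Lambda|$ by Hadamard's inequality. Put

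$$\xi_{jk}=\max\{0,-\log(d^{1/2}|a_j\cdot b_k|)\}.$$

By (14), for each $k$ and $t>0$, the fraction of indices $j$ with $\xi_{jk}\ge t$ is at most $e^{-t}+Cd^{-2}$. For large $d$ this has two consequences. First, at most a quarter of the indices $j$ have $\max_k\xi_{jk}\ge2\log d$. Second, for each $k$, the average over $j$ of $\min(\xi_{jk},2\log d)$ is at most 2.

By Markov's inequality, at most a quarter of the indices have $d^{-1}\sum_k\min(\xi_{jk},2\log d)>8$. Hence $J=\{j:d^{-1}\sum_k\xi_{jk}\le8\}$ has at least $m/2$ elements. For $j\in J$, the arithmetic–geometric mean inequality gives

$$a_j^{\mathrm T}\mathbf Ha_j=\sum_k\Lambda_{kk}(a_j\cdot b_k)^2\ge|\boldsymbol\Lambda|^{1/d}\prod_k\{d(a_j\cdot b_k)^2\}^{1/d}\ge e^{-16}|\mathbf H|^{1/d}.\qquad∎$$

*Proof of theorem 3(ii).* Let $f$ be uniform on $P$, and apply lemma 7 with $S=P$.

Suppose first that $n<d^6$. Take $E_i=P\cap(2X_i-P)$, so that $q_i=0$. By Fubini's theorem $\mathbb E\operatorname{vol}(E_i)=2^{-d}$. The risk is therefore at least $\frac12-d^62^{-d}$, which exceeds $\varepsilon$ for large $d$.

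Now let $n\ge d^6$. For $J\subset\{1,\dots,m\}$ and $s\ge0$, define

$$P_J(s)=\{x\in P:|a_j\cdot x|\le r_j-s\ \text{ for all }j\in J\}.$$

By the Brunn–Minkowski inequality, the volume of this set is log-concave in $s$. At $s=0$ the volume is 1, and its derivative is minus the total area of the moving facets. If $\#J\ge m/2$, the volume is therefore at most $e^{-s\mathcal A/2}$.

Fix $s=2L/\mathcal A$. There are at most $2^m$ sets $J$, so Hoeffding's maximal inequality gives

$$\mathbb E\max_{\#J\ge m/2}n^{-1}\#\{i:X_i\in P_J(s)\}\le e^{-L}+(m/n)^{1/2}\le e^{-L}+d^{-1/2}.\tag{15}$$

Fix the sample and matrices of the form (2), and let $J$ be given by lemma 8(ii). By spherical symmetry, $Z_i$ has the distribution of $\rho\mathbf H_i^{1/2}\Theta$, where $\rho\ge0$ is independent of $\Theta$. Put $r=e^8Lsd^{1/2}$ and

$$E_i=\left\{X_i+\mathbf H_i^{1/2}y:\ |y|\,|\mathbf H_i|^{1/(2d)}\le r\right\}.$$

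This ellipsoid has the volume of a ball of radius $r$. By lemma 8(i),

$$f(E_i)\le\{CL^2(\log d)^{1/2}/d\}^d.$$

Suppose that $X_i\notin P_J(s)$, and choose $j\in J$ with $|a_j\cdot X_i|>r_j-s$. If both $X_i\pm Z_i$ lie in $P$, then $|a_j\cdot Z_i|\le s$. If they also lie outside $E_i$, then lemma 8(ii) gives $\rho(a_j^{\mathrm T}\mathbf H_ia_j)^{1/2}\ge e^{-8}r$. Given $\rho$, the variable $a_j\cdot Z_i$ is distributed as $\rho(a_j^{\mathrm T}\mathbf H_ia_j)^{1/2}\Theta_1$. Hence (13) yields $q_i\le e^8sd^{1/2}/r=1/L$.

For the remaining observations use $q_i\le1$ and (15). Lemma 7 now gives

$$\mathbb ED(\hat f,f)\ge\frac12-\frac1L-d^{-1/2}-n\left\{\frac{CL^2(\log d)^{1/2}}{d}\right\}^d.$$

Choose $L$ and $d_\varepsilon$ so that $1/L+d^{-1/2}\le\frac12(\frac12-\varepsilon)$ for $d\ge d_\varepsilon$. A risk of at most $\varepsilon$ then requires $n\ge\{c_\varepsilon d/(\log d)^{1/2}\}^d$. ∎
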